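# The Minimax Likelihood Gap of $\ell_1$ Penalized Negative Binomial Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Xiao (2020) showed that the average log-likelihoods at the $\ell_1$ penalized negative binomial estimator and at the true $s$-sparse parameter differ by $O(s\log p/n)$. We prove that the best worst-case order of this gap, over all estimators, is
$$\frac1n\min\Big\{s\log\Big(1+\frac{\sqrt p}{s}\Big),\ \sqrt n\Big\}.$$
The setting is theirs: known dispersion, a bounded fixed design, a restricted eigenvalue condition, $\sqrt n<p\le e^{n^{1/5}}$ and $s=o(\sqrt{n/\log p})$. We also assume that the means are bounded away from zero. When $s$ and the constants in these conditions are known, a data-driven but computationally expensive penalty level attains the optimal order and keeps the $\ell_1$ rate. The Gaussian quantile penalty level can miss it by a power of $n$.

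*Keywords:* negative binomial regression, minimax lower bound, penalty level, high-dimensional regression

## 1. Introduction

Counts such as doctor visits or sequencing reads usually vary more than a Poisson law allows. Negative binomial regression (NBR) accommodates the extra variation through a dispersion parameter. When the covariates are numerous it is fitted with a penalty, and error bounds for such fits were obtained by Xie and Xiao (2020) and Zhang and Jia (2022).

Let $L$ be the average negative log-likelihood and $\beta^*$ the true parameter. For the $\ell_1$ penalized estimator $\widehat\beta$, Xie and Xiao (2020) reach two conclusions:
$$\|\widehat\beta-\beta^*\|_1=O\big(s\sqrt{\log p/n}\big),\qquad |L(\widehat\beta)-L(\beta^*)|=O(s\log p/n).$$
The first is the usual lasso rate. The second has a Poisson counterpart in Jia et al. (2019). We call its left-hand side the *likelihood gap*. It measures underfitting and overfitting at once, since it is small when the estimate explains the observed counts about as well as the truth does.

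Our goal is to find how small the gap can be made. We work under the conditions of Xie and Xiao, over their whole range of $(n,p,s)$, and add a lower bound on the means. Put
$$\psi=\min\Big\{s\log\Big(1+\frac{\sqrt p}{s}\Big),\ \sqrt n\Big\}.$$
We prove that no statistic can locate $L(\beta^*)$ within $o(\psi/n)$ in the worst case. We then show that, for known $s$ and known constants, the $\ell_1$ penalized estimator reaches the order $\psi/n$ with a suitable penalty level. So the order $s\log p/n$ is optimal exactly when $s\log p=O(\sqrt n)$ and $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

The closest earlier results concern linear models. There $L(\beta^*)$ corresponds to the realized noise level, which the scaled lasso estimates with error $O(s\log p/n)$ (Sun and Zhang, 2012). The quantity $\psi$ comes from sparse signal detection (Baraud, 2002; Ingster et al., 2010; Verzelen, 2012; Carpentier et al., 2019), and our lower bound adapts the second moment argument of those papers. Related rates are known for quadratic functionals under orthogonal or i.i.d. designs (Collier et al., 2017; Carpentier et al., 2022). Cai and Guo (2018) study loss estimation under Gaussian designs. Here the design is fixed, the model is nonlinear, and the law of the noise depends on $\beta^*$. Most of our work goes into showing that these features do not raise the rate.

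Section 2 states the results, Section 3 constructs the penalty level, and Section 4 concludes. The proofs are in the appendices.

### 1.1. Notations

We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|_q$ for the $\ell_q$ norm. The restriction of a vector $\delta$ to a set $S$ is $\delta_S$. Throughout, $\tau=\sqrt{\log p/n}$.

The relation $a\lesssim b$ means that $a\le Cb$ for large $n$, where $C$ depends only on the constants that are held fixed. "With high probability" means with probability tending to one, uniformly over the models considered. The variables $\zeta,\zeta_1,\zeta_2,\dots$ are independent with the logistic density $f(z)=(2\cosh(z/2))^{-2}$, and $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)$.

## 2. Model and Main theorems

### 2.1. Model and penalized negative binomial regression

Let $X$ be a fixed $n\times p$ matrix with rows $x_i^\top$, and let $r>0$ be fixed and known. The responses are independent, with
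$$y_i\sim \mathrm{NB}(r,\mu_i),\qquad \mu_i=e^{x_i^\top\beta^*},\qquad \mathbb E z^{y_i}=\big(1+\mu_i(1-z)/r\big)^{-r}.$$
The loss and the penalized estimator are
$$L(\beta)=\frac1n\sum_{i=1}^n\Big\{(y_i+r)\log(r+e^{x_i^\top\beta})-y_ix_i^\top\beta\Big\},\qquad \widehat\beta\in\arg\min_\beta\{L(\beta)+\lambda\|\beta\|_1\}.\tag{2.1}$$
Put $v_i^2=r\mu_i/(r+\mu_i)$, $V=\|\nabla L(\beta^*)\|_\infty$ and $\mathcal I=\mathbb E\nabla^2L(\beta^*)=n^{-1}\sum_iv_i^2x_ix_i^\top$.

### 2.2. Theoretical results

Let $v_0^2=r/(r+1)$. Fix $R\ge1$, $\gamma\ge1$, $B>0$ and $0<\phi_0<v_0$. We use the following conditions.

- **C1.** The support $S$ of $\beta^*$ has at most $s$ elements, where $s\ge1$ is an integer.
- **C2.** $\max_{i,j}|x_{ij}|\le R$.
- **C3.** $\sqrt n<p\le e^{n^{1/5}}$, and $s\tau\to0$ as $n\to\infty$.
- **C4.** $\delta^\top\mathcal I\delta\ge\phi_0^2\|\delta_S\|_2^2$ on the cone $\mathcal C_\gamma=\{\delta:\|\delta_{S^c}\|_1\le\gamma\|\delta_S\|_1\}$.
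- **C5.** $\min_i\mu_i\ge e^{-B}$.

Conditions **C1**–**C4** describe the setting of Xie and Xiao (2020), including the sparsity range in their Remark 2.6. They state **C4** for the random matrix $\nabla^2L(\beta^*)$. Under **C1**–**C3** the two versions agree up to the value of $\phi_0$ (see Appendix A).

Condition **C5** is not on their list. However, the constant $w_1$ in the proof of their Lemma 2.3 stays bounded only under such a condition. We put no upper bound on the means.

The first theorem limits every procedure.

**Theorem 2.1.** *Assume **C3** and let $\alpha\in(0,1/2)$. There is $c_0=c_0(r,\alpha)>0$ with the following property. For all large even $n$ there are a design $X\in\{-1,1\}^{n\times p}$ with centered columns and a finite set $\mathcal B\subset\mathbb R^p$ such that **C1**, **C2**, **C4** and **C5** hold for each $\beta^*\in\mathcal B$, and every statistic $T$ satisfies*
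$$\max_{\beta^*\in\mathcal B}\ \mathbb P_{\beta^*}\Big(|T-L(\beta^*)|\ge c_0\frac{\psi}{n}\Big)\ge\frac12-\alpha .$$
*In particular, this holds for $T=L(\check\beta)$ with any estimator $\check\beta$.*

The proof is in Appendix B. The next theorem shows that the bound is attained on the solution path of (2.1).

**Theorem 2.2.** *Assume **C3** and let $\alpha\in(0,1)$. There are a constant $C$ and a rule that selects from the data a level $\lambda>0$ and a solution $\widehat\beta$ of (2.1) with the following property. For all large $n$ and every $(X,\beta^*)$ satisfying **C1**, **C2**, **C4** and **C5**, with probability at least $1-\alpha$,*
$$\|\widehat\beta-\beta^*\|_1\le Cs\sqrt{\frac{\log p}{n}},\qquad |L(\widehat\beta)-L(\beta^*)|\le C\frac\psi n .$$
*The constant $C$ depends only on $(r,R,\gamma,\phi_0,B,\alpha)$. The rule uses these constants and $s$.*

The rule is described in Section 3 and analyzed in Appendices C and D.

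The asymptotic choice of Xie and Xiao (2020) does not achieve this order. It is
$$\lambda=c\,\big(\max_{i\in[n]}v_i\big)\,n^{-1/2}\,\Phi^{-1}\Big(1-\frac{\alpha}{2p}\Big),\tag{2.2}$$
where $c>1$ and $\alpha\in(0,1)$ are fixed and $\Phi$ is the standard normal distribution function.

**Proposition 2.3.** *Assume **C3**. For large even $n$ there are pairs $(X,\beta^*)$ satisfying **C1**, **C2**, **C4** and **C5** for which the choice (2.2) gives*
$$L(\widehat\beta)-L(\beta^*)=\big(c^2+o_P(1)\big)\frac{s\log p}{n}.$$

The proof is in Appendix E.

**Remark 2.4.** Three cases of the minimax rate are as follows.

| Range | Order of $\psi/n$ |
|---|---|
| $s\le p^{1/2-\epsilon}$ and $s\log p\le\sqrt n$ | $s\log p/n$ |
| $s\ge\sqrt p$ | $\sqrt p/n$ |
| $s\log(1+\sqrt p/s)\ge\sqrt n$ | $n^{-1/2}$ |

All three occur under **C3**. For example, take $p\asymp n^{0.6}$ and $s\asymp n^{0.45}$. The choice (2.2) can then leave a gap of order $n^{-0.55}\log n$, whereas the optimal order is $n^{-0.7}$.

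## 3. A data-driven choice of the penalty level

We first estimate $L(\beta^*)$, and then select the point of the solution path whose loss is just above the estimate. The second step is the discrepancy principle of Morozov (1966). Our estimate of $L(\beta^*)$ is the held-out loss of a pilot fit, minus an estimate of the pilot's Kullback–Leibler error.

The Kullback–Leibler divergence of $\mathrm{NB}(r,me^t)$ from $\mathrm{NB}(r,m)$ is
$$\kappa_m(t)=me^tt-(r+me^t)\log\frac{r+me^t}{r+m},\qquad \kappa_m'(t)=re^t\int_0^t\frac{du}{e^u+r/m}.\tag{3.1}$$
Thus $\kappa_m(0)=\kappa_m'(0)=0$. Each derivative of $\kappa_m$ is bounded on $[-1,1]$ uniformly in $m\ge e^{-B}$, because $r/m$ stays in the compact set $[0,re^B]$.

For any $\beta$, put $m_i=e^{x_i^\top\beta}$ and $\Delta=X(\beta^*-\beta)$. Since $L$ is affine in $y$,
$$n\{L(\beta)-L(\beta^*)\}=\sum_i\kappa_{m_i}(\Delta_i)+\sum_i\kappa_{m_i}'(\Delta_i)\Big(\frac{y_i}{\mu_i}-1\Big).\tag{3.2}$$

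To obtain held-out data we use data thinning (Joe, 1996; Neufeld et al., 2024). Given $y$, draw independent $y_i^{(1)}\sim\mathrm{BetaBinomial}(y_i,r/2,r/2)$, and set $y_i^{(2)}=y_i-y_i^{(1)}$. The resulting $2n$ counts are independent, with $y_i^{(k)}\sim\mathrm{NB}(r/2,\mu_i/2)$. Let $L_k$ be $L$ with $y$ replaced by $2y^{(k)}$. Then $L=(L_1+L_2)/2$, and (3.2) holds for $L_k$ after the same replacement.

The first lemma provides the pilot.

**Lemma 3.1.** *Under **C1**–**C5** there is an estimator $\widetilde\beta$, computed from $(X,y^{(1)})$, that always satisfies $\min_ix_i^\top\widetilde\beta\ge-B$. With high probability, $\Delta=X(\beta^*-\widetilde\beta)$ satisfies*
$$\|\Delta\|_\infty\le1,\qquad\|\Delta\|_2\lesssim\psi,\qquad\sum_i|\Delta_i|^{101}\lesssim\psi .$$

The second lemma converts a count into an observation from a location model with a known noise law. Randomized reductions of this general type are studied by Lou et al. (2024).

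**Lemma 3.2.** *There is a constant $a\in(0,1)$ such that, for each $m\ge e^{-B}$, there are a Markov kernel $q_m$ and a smooth function $b_m$ with the following properties. All bounds are uniform in $m$ and $|t|\le1$.*

*(i) If $Y\sim\mathrm{NB}(r/2,me^t/2)$ and $Z\sim q_m(\cdot\mid Y)$, then $Z$ can be coupled with $\zeta$ so that $\mathbb E|Z-at-\zeta|\lesssim|t|^{101}$.*

*(ii) The functions $b_m,b_m',b_m''$ are bounded, $\mathbb Eb_m(\zeta)=\mathbb Eb_m'(\zeta)=0$, and $|\mathbb Eb_m(at+\zeta)-\kappa_m(t)|\lesssim|t|^{101}$.*

The third lemma estimates additive functionals in that location model.

**Lemma 3.3.** *Let $X$ be any $n\times p$ matrix and let $z_0\in\mathbb R^n$. Let $b_1,\dots,b_n$ be $C^2$ functions such that $|b_i|,|b_i'|,|b_i''|$ are bounded by a fixed constant and $\mathbb Eb_i(\zeta)=\mathbb Eb_i'(\zeta)=0$. There is a function $F$, determined by these objects and $s$, with $|F(z)-F(z')|\lesssim\|z-z'\|_1$ and*
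$$\mathbb E\Big|F(u+\boldsymbol\zeta)-\sum_i\mathbb Eb_i(u_i+\zeta_i)\Big|\lesssim\psi+\|u\|_2$$
*whenever $u=X\beta-z_0$ for some $s$-sparse $\beta$.*

We now define the rule.

1. Compute $\widetilde\beta$ and $m_i=e^{x_i^\top\widetilde\beta}$, and draw independent $Z_i\sim q_{m_i}(\cdot\mid y_i^{(2)})$.
2. Take $F$ from Lemma 3.3, with $z_0=aX\widetilde\beta$ and the functions $b_{m_i}$. Set $T_2=L_2(\widetilde\beta)-F(Z)/n$.
3. Define $T_1$ by exchanging the two halves. Let $T$ be the conditional median of $(T_1+T_2)/2$ given $y$, so that $T$ is not randomized.
4. For a large constant $M$, let
$$\widehat\beta\in\arg\min\{\|\beta\|_1:\ L(\beta)\le T+M\psi/n\}.\tag{3.3}$$
If no $\beta$ satisfies the constraint strictly, let $\widehat\beta=0$.

This estimator solves (2.1) for some $\lambda>0$. If $\widehat\beta=0$, any large $\lambda$ will do. Otherwise Slater's condition holds, so $\widehat\beta$ minimizes $\|\beta\|_1+\theta L(\beta)$ for some $\theta\ge0$. Since $\widehat\beta\ne0$, we have $\theta>0$ and can take $\lambda=1/\theta$.

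## 4. Conclusion

Under **C1**–**C5**, the minimax likelihood gap in sparse NBR has order $\psi/n$. A change of penalty level reaches it without loss in the $\ell_1$ rate. The result concerns the fit to the observed sample, and we claim no gain in prediction risk.

Our rule needs $s$, involves exponentially many subsets and constraints, and has constants that we did not optimize. We do not know whether an adaptive polynomial-time rule can do as well, or whether Theorem 2.2 holds without **C5**.

## Appendix A. Preliminary estimates

The map $s\mapsto s\log(1+\sqrt p/s)$ is increasing, so $\psi\to\infty$. For $p\ge3$,
$$(\log2)\min(s,\sqrt p)\le s\log(1+\sqrt p/s)\le\min(\sqrt p,\ s\log p).\tag{A.1}$$
Under **C3** we also have
$$\min(s\log p,\ p)\lesssim\psi^2.\tag{A.2}$$
If $\psi=\sqrt n$, this follows from $s\log p\le n$. Otherwise there are three cases. For $s\ge\sqrt p$ we have $\psi^2\gtrsim p$. For $p^{1/4}\le s\le\sqrt p$ we have $\psi^2\gtrsim s^2\gtrsim s\log p$. For $s\le p^{1/4}$ we have $\psi\ge(s/4)\log p$.

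The derivatives of $L$ at $\beta^*$ are $\nabla L(\beta^*)=-n^{-1}\sum_i\xi_ix_i$ and $\nabla^2L(\beta^*)=n^{-1}\sum_iw_ix_ix_i^\top$, where
$$\xi_i=\frac{r(y_i-\mu_i)}{r+\mu_i},\qquad w_i=\frac{r\mu_i(y_i+r)}{(r+\mu_i)^2},\qquad \mathrm{Var}\,\xi_i=\mathbb Ew_i=v_i^2\le r.$$
The generating function gives $\mathbb E\exp\{ry_i/(4r+4\mu_i)\}\le2^r$. Hence $\xi_i$ and $w_i$ are sub-exponential, uniformly in $\mu_i$. Bernstein's inequality and a union bound over the entries show that, with high probability,
$$V\lesssim\tau,\qquad|\delta^\top(\nabla^2L(\beta^*)-\mathcal I)\delta|\lesssim\tau\|\delta\|_1^2\quad\text{for all }\delta.\tag{A.3}$$
On $\mathcal C_\gamma$, condition **C4** gives
$$\|\delta\|_1^2\le(1+\gamma)^2s\|\delta_S\|_2^2\lesssim s\,\delta^\top\mathcal I\delta\le\frac{rs}{n}\|X\delta\|_2^2.\tag{A.4}$$

Since $s\tau\to0$, it follows that **C4** implies its version for $\nabla^2L(\beta^*)$, with any smaller constant, with high probability. Conversely, if that version holds with probability at least $1/2$, then taking expectations gives **C4** with $\phi_0^2/2$.

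The next lemma uses the self-concordance argument of Bach (2010).

**Lemma A.1.** *Assume **C1**–**C4** and fix $A>0$. On the event (A.3), every $\delta\in\mathcal C_\gamma$ with $L(\beta^*+\delta)-L(\beta^*)\le A(\tau\|\delta\|_1+s\tau^2)$ satisfies $\|\delta\|_1\lesssim s\tau$.*

*Proof.* Put $d=\|\delta\|_1$. The logarithm of $e^\eta/(r+e^\eta)^2$ is 1-Lipschitz in $\eta$. So for $0\le t\le1$,
$$e^{-Rdt}\,\nabla^2L(\beta^*)\preceq\nabla^2L(\beta^*+t\delta)\preceq e^{Rdt}\,\nabla^2L(\beta^*).\tag{A.5}$$
For $w\ge0$ we have $\int_0^1(1-t)e^{-wt}dt\ge1/(2+w)$. Taylor's formula therefore gives
$$L(\beta^*+\delta)-L(\beta^*)\ge-Vd+\frac{\delta^\top\nabla^2L(\beta^*)\delta}{2+Rd}.$$
By (A.3) and (A.4) the numerator is $\gtrsim d^2/s$. Thus $d^2/(2+Rd)\lesssim s\tau(d+s\tau)$. If $d\ge s\tau$, then $d/(2+Rd)\lesssim s\tau\to0$, which forces $d\lesssim s\tau$. $\square$

## Appendix B. Proof of Theorem 2.1

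**The designs.** Call $X\in\{-1,1\}^{n\times p}$ *incoherent* if its columns are centered and the off-diagonal entries of $X^\top X/n$ have modulus at most $4\tau$. For such a design,
$$\big|\,\|X\delta\|_2^2/n-\|\delta\|_2^2\,\big|\le4\tau\|\delta\|_1^2.\tag{B.1}$$
If $\beta^*$ is $s$-sparse and $\|\beta^*\|_1\lesssim s\tau$, then $\mu_i\to1$ and $v_i\to v_0$ uniformly. Hence **C1**, **C2**, **C4** and **C5** hold for large $n$, whatever the fixed value of $\gamma$.

Let the first $n/2$ rows of $X$ consist of independent uniform signs, and let the remaining rows be their negatives. By Hoeffding's inequality, $X$ is incoherent with probability at least $1-p^{-2}$.

**The parameters.** Fix $\epsilon\in(0,1)$ and put $\omega^2=\epsilon\psi/(ns)$, so that $\omega\le\tau$ by (A.1). Let $\pi$ be uniform on the vectors with exactly $s$ non-zero entries, each equal to $\pm\omega$. Let $\mathcal B$ consist of these vectors and $0$. Write $\mathbb P_\pi$ for the mixture of the laws $\mathbb P_\beta$ under $\pi$.

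Let $\Lambda_\eta(y)=e^{\eta y}\{(r+1)/(r+e^\eta)\}^{r+y}$ be the likelihood ratio of $\mathrm{NB}(r,e^\eta)$ to $\mathrm{NB}(r,1)$. For small $\eta$ and $\eta'$, the generating function gives
$$k(\eta,\eta'):=\mathbb E_0\Lambda_\eta\Lambda_{\eta'}=\Big(1-\frac{(e^\eta-1)(e^{\eta'}-1)}{r+1}\Big)^{-r}.$$
The contribution of a pair of opposite rows is an even function of $(\eta,\eta')$, so it has no cubic term:
$$k(\eta,\eta')\,k(-\eta,-\eta')=1+2v_0^2\eta\eta'+O(\eta^4+\eta'^4).$$

Let $\beta,\beta'$ be independent draws from $\pi$. For a random sign vector $x$ we have $|x^\top\beta|\le s\tau$, $\mathbb E_x(x^\top\beta)(x^\top\beta')=\beta^\top\beta'$ and $\mathbb E_x(x^\top\beta)^4\le3\|\beta\|_2^4$. Moreover, $n\|\beta\|_2^4=\epsilon^2\psi^2/n\le\epsilon^2$. Multiplying over the $n/2$ independent pairs of rows gives
$$1+\mathbb E_X\chi^2(\mathbb P_\pi,\mathbb P_0)\le e^{C\epsilon^2}\,\mathbb E e^{nv_0^2\beta^\top\beta'}=e^{C\epsilon^2}\,\mathbb E\big[\cosh(nv_0^2\omega^2)^{H}\big],$$
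where $H$ is the size of the intersection of the two supports.

The hypergeometric variable $H$ is dominated in convex order by $\mathrm{Binomial}(s,s/p)$ (Hoeffding, 1963, Theorem 4). Put $\ell=\log(1+\sqrt p/s)$. Then $nv_0^2\omega^2\le\epsilon\ell$, and
$$\cosh(\epsilon\ell)-1\le\epsilon^2(\cosh\ell-1)\le\frac{\epsilon^2p}{2s^2}.$$
The last expectation is therefore at most $e^{\epsilon^2/2}$, and $\mathbb E_X\chi^2\le C\epsilon^2$. By Markov's inequality there is an incoherent design for which the total variation distance between $\mathbb P_\pi$ and $\mathbb P_0$ is at most $C'\epsilon$, where $C'$ depends only on $r$. Fix such a design.

**The separation.** Let $\beta^*\in\mathcal B\setminus\{0\}$. By (B.1), $\|X\beta^*\|_2^2=(1+o(1))\epsilon\psi$. Apply (3.2) with $\beta=0$, and note that $\kappa_1''(0)=v_0^2$. Under $\mathbb P_{\beta^*}$, the variable $n\{L(0)-L(\beta^*)\}$ has mean $(v_0^2/2+o(1))\epsilon\psi$ and variance $O(\psi)$.

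Put $c_0=v_0^2\epsilon/6$. Since $\psi\to\infty$, Chebyshev's inequality shows that with high probability
$$L(0)-L(\beta^*)\ge2c_0\psi/n.\tag{B.2}$$
The event $E=\{|T-L(0)|<c_0\psi/n\}$ is observable. On $E$, inequality (B.2) implies $|T-L(\beta^*)|\ge c_0\psi/n$. So twice the maximum in the theorem is at least
$$\mathbb P_0(E^c)+\mathbb P_\pi(E)-o(1)\ge1-C'\epsilon-o(1).$$
Choosing $\epsilon$ with $C'\epsilon\le\alpha$ completes the proof. $\square$

## Appendix C. Proofs of Lemmas 3.1–3.3

### C.1. Proof of Lemma 3.1

The pilot is a Dantzig selector (Candès and Tao, 2007) with additional constraints that keep large errors rare. Define
$$e_i(\beta)=2y_i^{(1)}e^{-x_i^\top\beta}-1,\qquad W_i=2y_i^{(1)}/\mu_i=1+e_i(\beta^*).$$
The $W_i$ are independent with mean one. They are uniformly sub-exponential, because **C5** gives $0\le W_i\le2(1+re^B)y_i/(r+\mu_i)$.

**A family of index sets.** Put $t=n^{-1/100}$ and $N=\lceil3t^{-2}\log(2n)\rceil$. Consider the $2p+1$ vectors consisting of zero and the coordinate vectors multiplied by $\pm1/R$. Let $\mathcal N$ be the set of averages of $N$ of them, with repetitions allowed.

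If $\|\delta\|_1\le1/R$, then some $\delta'\in\mathcal N$ satisfies $\|X(\delta-\delta')\|_\infty\le t$. This is Maurey's argument (Pisier, 1981). Average $N$ independent random vectors of the above kind with mean $\delta$. By Hoeffding's inequality, the bound fails with probability at most $2ne^{-Nt^2/2}<1$.

Let $\mathcal J$ consist of the sets $J(\delta')=\{i:x_i^\top\delta'>2t\}$ with $\delta'\in\mathcal N$. Then $\log|\mathcal J|\le\Gamma:=N\log(2p+1)$.

**The estimator.** Let $\Pi$ be the orthogonal projection on the column space of $X$. For a large constant $A$, let $\widetilde\beta$ minimize $\|\beta\|_1$ subject to
$$\min_ix_i^\top\beta\ge-B,\qquad\|X^\top e(\beta)\|_\infty\le An\tau,\qquad\|\Pi e(\beta)\|_2^2\le Ap,\tag{C.1}$$
$$\Big|\sum_{i\in J}e_i(\beta)\Big|\le\frac{t|J|}4+\frac{A\Gamma}{t}\qquad\text{for all }J\in\mathcal J.\tag{C.2}$$
If there is no feasible point, let $\widetilde\beta=0$.

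With high probability $\beta^*$ is feasible. The second constraint in (C.1) follows from Bernstein's inequality. The third follows from Chebyshev's inequality, since $\|\Pi e(\beta^*)\|_2^2$ has mean and variance $O(p)$.

For (C.2), note that $\log\mathbb Ee^{\theta(W_i-1)}\le C_1\theta^2$ for small $|\theta|$. Taking $\theta=\pm t/(4C_1)$ bounds the failure probability for one $J$ by $2e^{-A\Gamma/(4C_1)}$. For $A\ge8C_1$, the sum over $\mathcal J$ tends to zero.

Bernstein's inequality also gives, with high probability, $|\sum_i(W_i-1)(x_i^\top\delta)^2|\lesssim n\tau\|\delta\|_1^2$ for all $\delta$. We work on the intersection of these events.

**The first two bounds.** Let $\delta=\beta^*-\widetilde\beta$ and $d=\|\delta\|_1$. Since $\|\widetilde\beta\|_1\le\|\beta^*\|_1$, we have $\delta\in\mathcal C_1$. By (A.4), $\sum_iW_i\Delta_i^2\ge\|\Delta\|_2^2/2$ for large $n$.

Now $e_i(\widetilde\beta)-e_i(\beta^*)=W_i(e^{\Delta_i}-1)$, and $u(e^u-1)\ge u^2/(1+|u|)$ for all real $u$. Together with (C.1), this gives
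$$\frac{\|\Delta\|_2^2}{2(1+Rd)}\le\Delta^\top\{e(\widetilde\beta)-e(\beta^*)\}\le2\min\big(An\tau d,\ \sqrt{Ap}\,\|\Delta\|_2\big).$$
By (A.4) we obtain $d/(1+Rd)\lesssim s\tau$, and hence $d\lesssim s\tau$. It follows that $\|\Delta\|_\infty\le Rd\lesssim s\tau\to0$. By (A.2), $\|\Delta\|_2^2\lesssim\min(s\log p,p)\lesssim\psi^2$.

**The third bound.** Choose $\delta'\in\mathcal N$ with $\|X(\delta-\delta')\|_\infty\le t$. The sets $J(\delta')$ and $J(-\delta')$ belong to $\mathcal J$ and cover $\{i:|\Delta_i|>3t\}$. Let $J$ be either of them. On $J$, the numbers $e^{\Delta_i}-1$ have a common sign and modulus at least $1-e^{-t}\ge0.9t$ for large $n$. Applying (C.2) to $\beta^*$ and $\widetilde\beta$ gives
$$0.9t\Big(\frac{3|J|}4-\frac{A\Gamma}t\Big)\le0.9t\sum_{i\in J}W_i\le\frac{t|J|}2+\frac{2A\Gamma}t.$$
Thus $|J|\lesssim\Gamma/t^2\lesssim n^{0.24}\log n$, by **C3**.

If $s\ge n^{1/4}$, then $\psi\gtrsim n^{1/4}$ by (A.1) and $p>\sqrt n$. So the indices with $|\Delta_i|>3t$ contribute $O(\psi)$ to $\sum_i|\Delta_i|^{101}$. If $s<n^{1/4}$, then $\|\Delta\|_\infty\lesssim n^{-0.15}$, and for large $n$ there are no such indices. The remaining indices contribute at most $n(3t)^{101}\to0$. $\square$

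### C.2. Proof of Lemma 3.2

Put $K=100$.

**(i)** For $0<\theta<e^{-B}$, the statistic $(1-\theta/m)^Y$ lies in $[0,1]$. With $w=e^t-1$, its mean is
$$\Big(1+\frac{\theta e^t}r\Big)^{-r/2}=\Big(1+\frac\theta r\Big)^{-r/2}\Big(1+\frac{\theta}{r+\theta}\,w\Big)^{-r/2},$$
which does not involve $m$. Take $K+1$ distinct values of $\theta$. The Taylor coefficients in $w$ of orders $0,\dots,K$ form a Vandermonde matrix in $\theta/(r+\theta)$, up to non-zero row and column factors. Hence there are linear combinations $U_1,\dots,U_K$ of these statistics, with coefficients free of $m$, such that
$$|U_k(Y)|\lesssim1,\qquad\mathbb EU_k(Y)=t^k+O(|t|^{K+1}).$$

Each ratio $f^{(k)}/f$ is a polynomial in $\tanh(z/2)$, so it is bounded. Also, $\int f^{(k)}=0$ for $k\ge1$. For a small enough constant $a$, the function
$$q_m(z\mid Y)=f(z)+\sum_{k=1}^K\frac{(-a)^k}{k!}U_k(Y)f^{(k)}(z)$$
is therefore a probability density.

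Let $\bar q$ be the marginal density of $Z$. Taylor's formula and the inequality $f(z-u)\le e^{|u|}f(z)$ give
$$|\bar q(z)-f(z-at)|\lesssim|t|^{K+1}f(z).$$
Under a maximal coupling of $Z$ and $at+\zeta$,
$$\mathbb E|Z-at-\zeta|\le\int|z|\,|\bar q(z)-f(z-at)|\,dz\lesssim|t|^{K+1}.$$

**(ii)** Taking Fourier transforms shows that $f,f',\dots,f^{(K)}$ are linearly independent. So there are smooth compactly supported functions $\chi_k$ with
$$\int\chi_kf^{(l)}=(-1)^kk!\,1_{\{k=l\}},\qquad0\le k,l\le K.$$
They satisfy $\mathbb E\chi_k(u+\zeta)=u^k+O(|u|^{K+1})$ for $|u|\le1$. By (3.1) and the remarks after it, the function
$$b_m=\sum_{k=2}^K\frac{\kappa_m^{(k)}(0)}{k!\,a^k}\,\chi_k$$
has all the required properties. $\square$

### C.3. Proof of Lemma 3.3

By rescaling, assume that $|b_i|,|b_i'|,|b_i''|\le1$. Let $\epsilon_0\in(0,1)$ be a small absolute constant, chosen below. For $\epsilon\in\{0,\epsilon_0\}$ put
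$$g_i=-\log f+\epsilon b_i,\qquad G(z)=\sum_ig_i(z_i).$$
Then $|g_i'|\le2$ and $|g_i''|\le2$.

**The estimator.** Let $\nu=0$ if $\psi=\sqrt n$, and $\nu=8\log(1+\sqrt p/s)$ otherwise. For $J\subset[p]$, let $\mathcal M_J$ be the span of the columns of $X$ indexed by $J$. Define
$$Q(z)=\min_{J\subset[p]}\ \min_{v\in\mathcal M_J}\{G(z-v)+\nu|J|\},\qquad D(z)=G(z)-Q(z),$$
$$F_\epsilon(z)=G(z)-Q(z+z_0)-\mathbb ED(\boldsymbol\zeta),\qquad F=\frac{F_{\epsilon_0}-F_0}{\epsilon_0}.$$
The minima exist because $G$ is continuous and coercive. Both $G$ and $Q$ are 2-Lipschitz for the $\ell_1$ norm, which gives the Lipschitz property of $F$.

Since $u+z_0=X\beta$,
$$F_\epsilon(u+\boldsymbol\zeta)=\{G(u+\boldsymbol\zeta)-G(\boldsymbol\zeta)\}+\{Q(\boldsymbol\zeta)-Q(X\beta+\boldsymbol\zeta)\}+\{D(\boldsymbol\zeta)-\mathbb ED(\boldsymbol\zeta)\}.$$
The first bracket contributes $\sum_i\{b_i(u_i+\zeta_i)-b_i(\zeta_i)\}$ to $F$. This sum has the target as its mean, and its variance is at most $\|u\|_2^2$. Adding the support of $\beta$ to $J$ shows that the second bracket has modulus at most $\nu s\le8\psi$. It remains to prove that
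$$\mathrm{Var}\,D(\boldsymbol\zeta)\lesssim\psi^2.\tag{C.3}$$

**An exponential moment.** Let $h(t)=\log\{\sinh(t/2)/(t/2)\}$, with $h(0)=0$. This function is even and convex, and $h(t)\asymp\min(t^2,|t|)$. For a vector $v$, write $h(v)=\sum_ih(v_i)$. Direct integration gives
$$\int\sqrt{f(z)f(z-t)}\,dz=e^{-h(t)}.$$

The variable $Y=b_i(\zeta)-b_i(\zeta-t)$ satisfies $|Y|\le\min(2,|t|)$. Since $\mathbb Eb_i'(\zeta)=0$, it also satisfies $|\mathbb EY|\le\min(2,t^2/2)$. Hence, for $\epsilon_0$ small enough,
$$\mathbb Ee^{\epsilon Y/2}\le e^{C\epsilon\min(1,t^2)}\le e^{h(t)/2}.$$
The Cauchy–Schwarz inequality now yields $\mathbb Ee^{\{g_i(\zeta)-g_i(\zeta-t)\}/4}\le e^{-h(t)/4}$. Therefore the random function
$$\Psi(v)=\frac{G(\boldsymbol\zeta)-G(\boldsymbol\zeta-v)}4+\frac{h(v)}8\qquad\text{satisfies}\qquad\mathbb Ee^{\Psi(v)}\le e^{-h(v)/8}.\tag{C.4}$$

**The supremum over a subspace.** The bounds on $g_i'$ and $g_i''$ give $g_i(z+t)+g_i(z-t)-2g_i(z)\lesssim h(t)$. Since $h$ is convex, there is an absolute constant $C_0\ge1$ with
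$$\tfrac12\{\Psi(v+w)+\Psi(v-w)\}\ge\Psi(v)-C_0h(w)/8.$$
Let $\mathcal M$ be a subspace of dimension $k\ge1$, and let $v\in\mathcal M$. By the arithmetic–geometric mean inequality,
$$\int_{\mathcal M}e^{\Psi}=\int_{\mathcal M}\frac{e^{\Psi(v+w)}+e^{\Psi(v-w)}}2\,dw\ge e^{\Psi(v)}\int_{\mathcal M}e^{-C_0h/8}\ge e^{\Psi(v)}C_0^{-k}\int_{\mathcal M}e^{-h/8}.$$
The last step is a change of variables together with $C_0h(w/C_0)\le h(w)$. Take the supremum over $v$ and then the expectation. By (C.4),
$$\mathbb E\exp\Big(\sup_{\mathcal M}\Psi\Big)\le C_0^{\dim\mathcal M}.\tag{C.5}$$
This also holds for $\mathcal M=\{0\}$.

**The variance.** A log-concave law on the line satisfies a Poincaré inequality (Bobkov, 1999), and the constant is preserved under products. Since $D$ is Lipschitz, $\mathrm{Var}\,D(\boldsymbol\zeta)\lesssim\mathbb E\|\nabla D(\boldsymbol\zeta)\|_2^2$.

Let $(\hat J,\hat v)$ attain $Q(\boldsymbol\zeta)$. The smooth function $z\mapsto G(z)-G(z-\hat v)-\nu|\hat J|$ lies below $D$ and touches it at $\boldsymbol\zeta$. So almost surely
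$$\|\nabla D(\boldsymbol\zeta)\|_2^2=\sum_i\{g_i'(\zeta_i)-g_i'(\zeta_i-\hat v_i)\}^2\lesssim h(\hat v).$$
Comparison with $J=\emptyset$ gives $G(\boldsymbol\zeta)-G(\boldsymbol\zeta-\hat v)\ge\nu|\hat J|$. Hence
$$\frac{h(\hat v)}8\le\max_{J\subset[p]}\Big\{\sup_{\mathcal M_J}\Psi-\frac{\nu|J|}4\Big\}.$$

If $\psi=\sqrt n$, then (C.5) with $\mathcal M=\mathbb R^n$ and Jensen's inequality bound the expectation of the right side by $n\log C_0$. Otherwise they bound it by
$$\log\sum_{J\subset[p]}(C_0e^{-\nu/4})^{|J|}\le C_0pe^{-\nu/4}\le C_0\min(p,s^2).$$
In view of (A.1), this proves (C.3) in both cases. $\square$

## Appendix D. Proof of Theorem 2.2

Condition on a value of $y^{(1)}$ for which the conclusions of Lemma 3.1 hold. By (3.2),
$$n\{T_2-L_2(\beta^*)\}=\sum_i\kappa_{m_i}'(\Delta_i)\Big(\frac{2y_i^{(2)}}{\mu_i}-1\Big)+\Big\{\sum_i\kappa_{m_i}(\Delta_i)-F(Z)\Big\}.$$
The first sum is centered. Its variance is $O(\|\Delta\|_2^2)$, by (3.1) and **C5**.

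For the second term, couple each $Z_i$ with $a\Delta_i+\zeta_i$ as in Lemma 3.2(i), independently over $i$. By Lemma 3.2 and the Lipschitz property of $F$, we may replace $Z$ by $a\Delta+\boldsymbol\zeta$ and $\kappa_{m_i}(\Delta_i)$ by $\mathbb Eb_{m_i}(a\Delta_i+\zeta_i)$. The expected cost is $O(\sum_i|\Delta_i|^{101})$. Lemma 3.3 then applies, because $a\Delta=X(a\beta^*)-z_0$. Altogether,
$$n\,\mathbb E\big(|T_2-L_2(\beta^*)|\ \big|\ y^{(1)}\big)\lesssim\psi+\|\Delta\|_2+\sum_i|\Delta_i|^{101}\lesssim\psi.$$

The same argument applies to $T_1$. By Markov's inequality, $(T_1+T_2)/2$ is at distance at least $M\psi/n$ from $L(\beta^*)$ with probability at most $C/M+o(1)$. Passing to the conditional median at most doubles this probability, because $L(\beta^*)$ is constant given $y$. We can therefore fix $M$ so that, for large $n$,
$$|T-L(\beta^*)|<M\psi/n\tag{D.1}$$
with probability at least $1-\alpha/2$.

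The variable $e^{nL(\beta^*)-nL(0)}$ is a likelihood ratio with mean one. So $L(0)\ge L(\beta^*)-\psi/n$ with probability at least $1-e^{-\psi}$. For large $n$, this event, (D.1) and (A.3) hold together with probability at least $1-\alpha$. We work on their intersection.

By (D.1), $\beta^*$ satisfies the constraint in (3.3) strictly. Thus $\|\widehat\beta\|_1\le\|\beta^*\|_1$, so $\widehat\beta-\beta^*\in\mathcal C_1$, and
$$L(\widehat\beta)-L(\beta^*)\le2M\psi/n\le2Ms\tau^2.$$
Lemma A.1 gives $\|\widehat\beta-\beta^*\|_1\lesssim s\tau$.

If $\widehat\beta\ne0$, the constraint is active, since otherwise $\widehat\beta$ could be shrunk. In that case $L(\widehat\beta)=T+M\psi/n>L(\beta^*)$. If $\widehat\beta=0$, then $L(\widehat\beta)\ge L(\beta^*)-\psi/n$. This proves the bound on the gap. $\square$

## Appendix E. Proof of Proposition 2.3

Let $X$ be incoherent, as in Appendix B. Let $\beta^*_j=2c\tau/v_0$ on a set $S$ of size $s$, and $\beta_j^*=0$ elsewhere. Then all the conditions hold for large $n$, for every fixed $\gamma$, and $\lambda=(\sqrt2\,cv_0+o(1))\tau$.

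The scores $\xi_i$ are uniformly sub-exponential, so $\log\mathbb Ee^{\theta\xi_i}\le(1+o(1))v_0^2\theta^2/2$ for $\theta=O(\tau)$. Chernoff's bound gives
$$\mathbb P(V>\lambda/\sqrt c)\le2p^{1-c+o(1)}\to0.$$
Suppose that $V\le\lambda/\sqrt c$, and put $\hat\delta=\widehat\beta-\beta^*$. Convexity and optimality give
$$-\frac{\lambda}{\sqrt c}\|\hat\delta\|_1\le L(\widehat\beta)-L(\beta^*)\le\lambda(\|\hat\delta_S\|_1-\|\hat\delta_{S^c}\|_1).$$
So $\hat\delta\in\mathcal C_\gamma$ with $\gamma=(\sqrt c+1)/(\sqrt c-1)$. By Lemma A.1, $\|\hat\delta\|_1\lesssim s\tau$ with high probability.

Write $z=\nabla L(\beta^*)$. We have $\mathbb E\|z_S\|_2^2\lesssim s/n=o(s\tau^2)$. If $\|\delta\|_1\lesssim s\tau$, then $\tau\|\delta\|_1^2=o(s\tau^2)$. So (A.3), (A.5) and (B.1) yield, uniformly over such $\delta$,
$$L(\beta^*+\delta)-L(\beta^*)=\frac{v_0^2}2\|\delta\|_2^2+z_{S^c}^\top\delta_{S^c}+o_P(1)\big(s\tau^2+\|\delta\|_2^2\big).\tag{E.1}$$

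Let $\delta^\circ$ equal $-\lambda/v_0^2$ on $S$ and zero elsewhere. For large $n$, the vector $\beta^*+\delta^\circ$ is positive on $S$. By (E.1), moving from $\beta^*$ by $\delta^\circ$ changes the penalized objective by $-s\lambda^2/(2v_0^2)+o_P(s\tau^2)$.

For $j\in S$ we have $|\beta_j^*+\hat\delta_j|-\beta_j^*\ge\hat\delta_j$. So moving by $\hat\delta$ changes the objective by at least
$$-\frac{s\lambda^2}{2v_0^2}+\frac{v_0^2}2\|\hat\delta-\delta^\circ\|_2^2+\lambda\Big(1-\frac1{\sqrt c}\Big)\|\hat\delta_{S^c}\|_1+o_P(1)\big(s\tau^2+\|\hat\delta\|_2^2\big).$$
Now use the optimality of $\widehat\beta$ and the bound $\|\hat\delta\|_2^2\lesssim\|\hat\delta-\delta^\circ\|_2^2+s\tau^2$. They give
$$\|\hat\delta-\delta^\circ\|_2^2+\lambda\|\hat\delta_{S^c}\|_1=o_P(s\tau^2).$$
Substituting in (E.1), we conclude that
$$L(\widehat\beta)-L(\beta^*)=\frac{s\lambda^2}{2v_0^2}+o_P(s\tau^2)=\big(c^2+o_P(1)\big)s\tau^2.\qquad\square$$
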